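# KwikCents: Correlation Clustering with Fewer Strong Queries than Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

Silwal et al. (2023) study correlation clustering with an expensive oracle that reveals single edges and a free oracle that returns a superset of each neighborhood, at most $1+\gamma$ times too large. Their algorithm spends about one expensive query on each of the $n$ vertices. We ask whether most vertices can be clustered without ever reaching the expensive oracle, and show that this is possible exactly when $\gamma<1$. In that range, $Q\le n$ queries give expected cost $O\big((\mathrm{OPT}+n^2/Q)/(1-\gamma)\big)$ in polynomial time, so additive error $\varepsilon n^2$ needs a budget independent of $n$. For $1/2<\gamma<1$, both terms are optimal up to constant factors for sublinear budgets, and the best approximation ratio lies between $\frac4{1-\gamma}-4$ and $\frac4{1-\gamma}-1$. For $\gamma<1/2$ no expensive query is needed, and the best ratio without queries is $1+\Theta(\gamma/(1-2\gamma))$, with no additive error.

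## 1 Introduction

When similarities come from a large model, the cost of clustering is dominated by calls to that model. Silwal et al. (2023) proposed to steer these calls with a cheap model. In their analysis, a *weak* oracle gives each vertex a list containing all its neighbors and at most $\gamma$ times as many non-neighbors, and a *strong* oracle decides single pairs. Their algorithm, `KwikBucks`, has expected cost $3\,\mathrm{OPT}+\varepsilon n^2$ and uses $n+O(d\gamma/\varepsilon)$ strong queries, where $d$ is the average degree.

The term $n$ does not shrink as the weak signal improves, because the strong oracle confirms every assignment of a vertex to a pivot. On a large dataset, even one call per item may be unaffordable. The lower bound of Silwal et al. does not settle whether this term is needed for an accurate signal, since it uses a weak oracle that returns every vertex. This raises our question: *how accurate must the weak signal be before most vertices need no strong query at all, and what does skipping them cost?*

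Clustering the weak lists directly does not answer it. They may contain $\Omega(\gamma n^2)$ adversarially placed false pairs even when $\mathrm{OPT}=0$, so the immediate guarantee has additive error of order $\gamma n^2$.

Our results hold for arbitrary graphs and adversarial lists:

- For $\gamma<1$, our algorithm `KwikCents` has expected cost $O(\mathrm{OPT}/(1-\gamma))+\varepsilon n^2$ using $O(1/(\varepsilon(1-\gamma)))$ strong queries **in total** (Theorem 2.1).
- This budget is optimal for $1/2<\gamma<1$. For $\gamma\ge1$, additive error $o(n^2)$ requires $\Omega(n)$ queries (Theorem 2.3).
- For $1/2\le\gamma<1$, a budget independent of $n$ achieves ratio $\frac4{1-\gamma}-1$ with additive error $\varepsilon n^2$. Any ratio below $\frac4{1-\gamma}-4$ requires $\Omega(n)$ queries for small $\varepsilon$ (Theorem 3.1).
- A constant ratio with **no** strong queries is possible exactly when $\gamma<1/2$, and the best such ratio is $1+\Theta(\gamma/(1-2\gamma))$ (Theorem 4.1).

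### 1.1 Related Work

**Correlation clustering** was introduced by Bansal et al. (2004), and `KwikCluster` (Ailon et al., 2008) is a 3-approximation. Cao et al. (2024) obtain $1.485+\varepsilon$. Recent preprints obtain $1.3865+\varepsilon$ (García-Soriano & Schohn, 2026) and slightly less than $4/3$ (Azizeddin & Kipouridis, 2026). Theorem 4.1 accepts any of these as a subroutine.

**Clustering with few queries.** With only a strong oracle, $Q$ queries give $3\,\mathrm{OPT}+O(n^3/Q)$ (Bressan et al., 2019; García-Soriano et al., 2020), and cost $\mathrm{OPT}+\varepsilon n^2$ requires $\Omega(n/\varepsilon^2)$ queries (Garg et al., 2026). With adjacency lists, $\tilde O(n)$ queries give purely multiplicative guarantees (Assadi & Wang, 2022; Cao et al., 2025). None of these results, nor `KwikBucks`, which is the closest work to ours, gives a nontrivial guarantee with $o(n)$ queries.

**Clustering with side information.** Budgets below $n$ are known when the cheap signal has independent random noise, both for recovering a planted partition (Mazumdar & Saha, 2017) and for metric clustering (Bateni et al., 2024). We assume neither random noise nor a planted partition.

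**Techniques we borrow.** Partitioning a sample and extending the partition goes back to Goldreich et al. (1998). Our labeling routine is a one-round version of truncated pivoting (Behnezhad et al., 2022; Chakrabarty & Makarychev, 2023), evaluated locally as in Dalirrooyfard et al. (2024) and analyzed with the correlation metric of Davies et al. (2023). Section 3 uses weak regularity (Frieze & Kannan, 1999) to produce a short list of clusterings, a goal studied by Balcan et al. (2008). Section 4 begins with a neighborhood-overlap filter of the kind used by Cohen-Addad et al. (2021).

### 1.2 Preliminaries and Notation

Let $G$ be a graph on a set $V$ of $n$ vertices. Write $\Gamma(v)$ for the neighbors of $v$, and let $N_v=\Gamma(v)\cup\{v\}$. A *clustering* $A$ is a partition of $V$, and $A(v)$ is the cluster of $v$. We identify a graph with its set of edges and a clustering with the set of pairs it joins.

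**Definition 1.1** (Correlation Clustering). *The cost of $A$ is $\mathrm{cost}(A)=|A\triangle G|$, and $\mathrm{OPT}$ is the minimum cost.*

We often use the identity $\sum_v|N_v\triangle A(v)|=2\,\mathrm{cost}(A)$.

**Definition 1.2** (Strong Oracle). *A strong query on a pair reveals whether it is an edge of $G$. An algorithm has* budget $Q$ *if it makes at most $Q$ strong queries in expectation on every valid input.*

**Definition 1.3** (Weak Oracle; Assumption 2.1 of Silwal et al.). *For each vertex $v$, the algorithm receives for free a list $\mathcal O_W(v)\supseteq\Gamma(v)$ with $|\mathcal O_W(v)|\le(1+\gamma)|\Gamma(v)|$.*

We assume that $\gamma$ is known. The *weak graph* $H$ joins two distinct vertices if each is on the other's list. Let $L_v$ consist of $v$ and its neighbors in $H$. Put $\ell_v=|L_v|$, $\delta=1-\gamma$ and $\beta=\gamma/(1+\gamma)$. Then
$$N_v\subseteq L_v,\qquad \ell_v\le(1+\gamma)|N_v|,\qquad |L_v\setminus N_v|\le\beta\ell_v. \tag{1}$$
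In the theorems and proofs, constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Clustering with a Sublinear Budget

To see why $\gamma=1$ matters, suppose $G$ is a disjoint union of cliques and $C$ is one of them. A member $v$ of $C$ has $L_v\supseteq C$ and $\ell_v\le(1+\gamma)|C|$. An outsider may also have $L_v\supseteq C$, but it then has at least $|C|$ false entries, which forces $\ell_v\ge(1+1/\gamma)|C|$. For $\gamma<1$, these bounds fall on opposite sides of $2|C|$. So $C$ consists of the vertices whose lists *contain $C$ and are short*.

`KwikCents` learns both conditions from labeled samples. The routine `Label` gives access to a fixed approximate clustering at constant cost per vertex. One sample tests containment. A second sample selects the cutoff on list length. Selecting it directly avoids estimating $|C|$ to relative error $\delta$, which by plain sampling would take order $1/\delta^2$ labels per cluster.

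**Algorithm 1** `KwikCents`$(Q)$

1. Order $V$ uniformly at random. Set $p=Q/(8n)$ and $\theta=\delta/16$.
2. Draw independent sets $S_1,S_2$, each containing every vertex independently with probability $p$. Compute `Label`$(v)$ for all $v\in S_1\cup S_2$.
3. For each label occurring in $S_1$, let $C$ be the set of all vertices with that label. The set $C$ is known only on $S_1\cup S_2$.
   - Let $T=C\cap S_1$ and $X_C=\{v\in V:|T\setminus L_v|<\theta\,|T\cap L_v|\}$.
   - Sort $X_C$ by increasing $\ell_v$, breaking ties by vertex index.
   - Let $Y_C$ be a prefix of $X_C$, possibly empty, minimizing $|(Y_C\triangle C)\cap S_2|$.
4. Assign each vertex to a largest $Y_C$ containing it, or to a singleton if there is none. **Return** this clustering.

**Algorithm 2** `Label`$(v)$

1. Let $\sigma(u)$ denote the first vertex of $N_u$ in the random order. It is found by scanning $L_u$ in that order with the strong oracle.
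2. Compute $w=\sigma(v)$ and $\sigma(w)$. **Return** $w$ if $\sigma(w)=w$, and $v$ otherwise.

**Theorem 2.1.** *Let $\gamma<1$ and $1\le Q\le n$.* `KwikCents` *runs in polynomial time, has budget $Q$, and has expected cost*
$$O\!\left(\frac1{1-\gamma}\Big(\mathrm{OPT}+\frac{n^2}{Q}\Big)\right).$$

*Proof Sketch.* The labels define a clustering $B$ of expected cost at most $7\,\mathrm{OPT}$. A vertex for which the description above fails for a cluster $C$ accounts for $\Omega(\delta|C|)$ disagreements of $B$. Sampling errors in the containment test decay like $e^{-\Omega(\delta p|C|)}$, and the learned cutoff misplaces $O(1/p)$ further vertices. Summed over clusters, sampling costs $O(n/(\delta p))$. Appendix A has the full proof. $\square$

**Corollary 2.2.** *For $\gamma<1$ and $\varepsilon\in(0,1)$, a budget of $O(1/(\varepsilon(1-\gamma)))$ suffices for expected cost $O(\mathrm{OPT}/(1-\gamma))+\varepsilon n^2$.*

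The additive term is optimal in both $Q$ and $\gamma$.

**Theorem 2.3.** *Let $\gamma>1/2$ and $s_0=\lceil2/(2\gamma-1)\rceil$, and let $1\le Q\le n/(16s_0)$ be an integer. For every algorithm with budget $Q$ there is an input with $\mathrm{OPT}=0$ on which its expected cost is*
$$\Omega\!\left(\min\Big\{n^2,\frac{n^2}{(1-\gamma)Q}\Big\}\right)\ \text{ if }\gamma<1,\qquad\text{and}\qquad\Omega(n^2)\ \text{ if }\gamma\ge1.$$

## 3 The Best Ratio for a Sublinear Budget

The factor $1/(1-\gamma)$ in front of $\mathrm{OPT}$ is also necessary. If we allow a larger budget that is still independent of $n$, we can determine the best ratio to within an additive 3.

**Theorem 3.1.** *Let $1/2\le\gamma<1$.*

*(a) For every $\varepsilon\in(0,1)$, querying $2^{O(1/(\varepsilon\delta)^2)}$ uniformly random pairs suffices for expected cost at most $\frac{3+\gamma}{1-\gamma}\mathrm{OPT}+\varepsilon n^2$.*

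*(b) For every $1\le R<\frac{4\gamma}{1-\gamma}$ there is $c>0$ such that, for all large $n$, no algorithm with budget $cn$ guarantees expected cost at most $R\cdot\mathrm{OPT}+cn^2$.*

*Proof Sketch.* For (a), take a weakly regular partition of $H$, which needs no strong queries. Move each part to the optimal cluster holding its majority, and break parts with no majority into singletons. A weighted sum of the inequalities (1) bounds the cost of this clustering. It belongs to a family of bounded size, so sampling finds one that is nearly as good. For (b), we construct many ambiguous vertices that share their disagreements with one another. Appendix B has the full proof. $\square$

Since $4\gamma/(1-\gamma)\ge4$ in this range, the ratio 3 of `KwikBucks` does require a linear budget.

## 4 Clustering without the Strong Signal

Arrange four large cliques of equal size in a $2\times2$ grid, and let each list consist of a row and a column. For $\gamma>1/2$, these lists are valid both when the true clusters are the rows and when they are the columns. Our last result shows that no such ambiguity survives below $1/2$.

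Let `Approx` be any algorithm for fully known graphs with expected approximation ratio $\alpha\le3$. Call a graph $G'\subseteq H$ *consistent* if every vertex $v$ has degree at most $\beta\ell_v$ in $H\setminus G'$. By (1), $G$ is consistent.

**Algorithm 3** `WeakOnly`

1. Let $\hat G=\{uv\in H:|L_u\cap L_v|>(\ell_u+\ell_v)/3\}$ and $A_0=$ `Approx`$(\hat G)$.
2. If $\gamma\ge1/32$, **return** $A_0$.
3. Find a consistent $G'$ minimizing $|G'\triangle A_0|$, and **return** `Approx`$(G')$.

Step 3 deletes as many edges of $H\setminus A_0$ as the degree bounds allow. This is a maximum simple $b$-matching problem, so it takes polynomial time.

**Theorem 4.1.** *(a) For $\gamma<1/2$,* `WeakOnly` *makes no strong queries and has expected cost at most $\big(\alpha+O(\frac{\gamma}{1-2\gamma})\big)\mathrm{OPT}$.*

*(b) No algorithm without strong queries has ratio below $1+\frac{3\gamma}{1-2\gamma}$ for $\gamma<1/2$, or any constant ratio for $\gamma\ge1/2$. The same holds for deterministic algorithms with $o(n^2)$ strong queries.*

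*Proof Sketch.* If the filter disagrees with an optimal clustering on an edge of $H$, then some endpoint $v$ has at least $(1/3-\beta)\ell_v$ disagreements. This gives ratio $O(1/(1-2\gamma))$. For small $\gamma$, all consistent graphs nearly agree on the *difference* in cost between two clusterings, and Step 3 finds one whose optimum is not much larger than $\mathrm{OPT}$. Part (b) perturbs the grid example. Appendix C has the full proof. $\square$

With exhaustive search as `Approx`, the two parts match. With the algorithm of Cao et al. (2024), we get a polynomial-time ratio of $1.49+O(\gamma)$ for small $\gamma$. Hence, for all $\gamma$ below an absolute constant, `WeakOnly` improves on the guarantee of `KwikBucks` in ratio, additive error and budget at once.

## 5 Conclusion

The strong oracle is unnecessary for $\gamma<1/2$, is needed only on a small sample for $1/2<\gamma<1$, and must be called $\Omega(n)$ times for $\gamma\ge1$. We have not closed the additive gap of 3 in Theorem 3.1 or found the exact constant in Theorem 4.1. Our algorithms rely on the lengths of the weak lists, so the guarantees do not cover a signal that only ranks the vertices. We have not evaluated them experimentally.

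## A Omitted Proofs of Section 2

**Lemma A.1.** *For each $v$,* `Label`$(v)$ *makes at most $2(1+\gamma)$ strong queries in expectation. The partition $B$ of $V$ by labels satisfies $\mathbb E\,\mathrm{cost}(B)\le7\,\mathrm{OPT}$.*

*Proof.* Each of the two scans receives at most one positive answer. In expectation, the first receives $|L_v\setminus N_v|/(|N_v|+1)\le\gamma$ negative answers. For the second, fix $w\in N_v$ and $x\in L_w\setminus N_w$. If $\sigma(v)=w$ and the scan reaches $x$, then $x\notin N_v$, the vertex $x$ precedes all of $N_v\cup N_w$, and $w$ is first in $N_v$. This has probability at most $1/(|N_w||N_v|)$. Summing over $x$ and $w$ gives at most $\gamma$.

Distinct vertices $u,v$ share a label exactly when some $w\in N_u\cap N_v$ is first in $M_{uvw}=N_u\cup N_v\cup N_w$. Call a triple *bad* if it spans exactly two edges. Fix an optimal clustering. Every bad triple contains one of its disagreements.

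The expected number of non-edges joined by $B$ is the sum of $1/|M_{uvw}|$ over bad triples. A pair $ab$ lies in at most $|N_a\cup N_b|$ bad triples, each contributing at most $1/|N_a\cup N_b|$. So this sum is at most $\mathrm{OPT}$.

Let $J_{uv}=|N_u\triangle N_v|/|N_u\cup N_v|$. The sum $\sum_{uv\in G}J_{uv}$ has one term $1/|N_u\cup N_v|$ for each edge $uv$ and each bad triple containing it. Charge that term to a disagreement $ab$ in the triple. The pair $ab$ receives at most 1 from terms with $uv=ab$, at most 1 from other edges at $a$, and at most 1 from other edges at $b$. Hence $\sum_{uv\in G}J_{uv}\le3\,\mathrm{OPT}$.

Now let $uv$ be an edge, and let $w$ be first in $N_u\cup N_v$. The edge is cut in two cases. The first is $w\in N_u\triangle N_v$, which has probability $J_{uv}$. The second is $w\in N_u\cap N_v$ with $\sigma(w)\ne w$, which has probability
$$\sum_{w\in N_u\cap N_v}\frac{|N_w\setminus(N_u\cup N_v)|}{|M_{uvw}|}\cdot\frac1{|N_u\cup N_v|}\le\frac1{|N_u|}\sum_{w\in\Gamma(u)}J_{uw}.$$
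Summing over both orientations of every edge and halving, the second case contributes at most $\sum_{uv\in G}J_{uv}$. The total is at most $(1+3+3)\,\mathrm{OPT}$. $\square$

**Lemma A.2.** *Let $\gamma<1$ and fix any clustering $B$. For each of its clusters $C$, define $X_C$ as in Algorithm 1, so that $X_C=\emptyset$ if $C\cap S_1=\emptyset$. Let $\mu_C$ be the minimum of $|Y\triangle C|$ over prefixes $Y$ of $X_C$. Then*
$$\sum_C|C|\,\mathbb E\mu_C=O\big((\mathrm{cost}(B)+n/p)/\delta\big).$$

*Proof.* Let $e_v=|N_v\triangle B(v)|$. For a cluster $C$, write $c=|C|$, $a_v=|C\cap L_v|$ and $b_v=c-a_v$. We bound $\mu_C$ using the prefix $Y=\{v\in X_C:\ell_v\le2c\}$. Every $v\in Y\triangle C$ is of one of four types, and we count each such vertex with weight $c$.

*Type 1: $v\in C$, and either $\ell_v>2c$ or $b_v>\theta c/8$.* In the first case, (1) gives $e_v\ge|N_v|-c\ge\delta c/2$. In the second, $e_v\ge b_v>\delta c/128$. Over all clusters, the weight is at most $(128/\delta)\sum_ve_v$.

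*Type 2: $v\notin C$, $\ell_v\le2c$ and $b_v<4\theta c$.* Since $1-2\beta\ge\delta/2$,
$$|N_v\cap C|\ge a_v-\beta\ell_v\ge(1-4\theta-2\beta)c\ge\delta c/4.$$
Also $\sum_{C\not\ni v}|N_v\cap C|\le e_v$. Over all clusters, the weight is at most $(4/\delta)\sum_ve_v$.

For the remaining types, let $Z=|S_1\cap C\cap L_v|$ and $Z'=|S_1\cap(C\setminus L_v)|$. These are independent binomial variables, and $v\in X_C$ exactly when $Z'<\theta Z$. We use $2^{-\theta}\le1-\theta/2$ and $2^\theta\le1+\theta$.

*Type 3: $v\in C\setminus X_C$ and $b_v\le\theta c/8$.* Here $a_v\ge c/2$, so
$$\Pr[v\notin X_C]\le\mathbb E\,2^{Z'-\theta Z}\le e^{pb_v-p\theta a_v/2}\le e^{-p\theta c/8}.$$
The expected weight for $C$ is at most $c^2e^{-p\theta c/8}$.

*Type 4: $v\in X_C$ and $b_v\ge4\theta c$.* Membership in $X_C$ requires $Z\ge1$. We have $\mathbb E\,2^{\theta Z}\le e^{p\theta a_v}$ and $\mathbb E[Z2^{\theta Z}]\le2pa_ve^{p\theta a_v}$. Since $\theta a_v\le b_v/4$,
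$$\Pr[v\in X_C]\le\mathbb E\big[2^{\theta Z}\mathbf 1_{Z\ge1}\big]\,\mathbb E\,2^{-Z'}\le\min\{1,2pa_v\}\,e^{-pb_v/4}.$$
Multiplying by $c=a_v+b_v$ and using $1+2x\le16e^{x/8}$ gives
$$c\Pr[v\in X_C]\le a_v(1+2pb_v)e^{-pb_v/4}\le16a_ve^{-p\theta c/2}.$$
Because $H$ is symmetric, $\sum_va_v=\sum_{u\in C}\ell_u\le2c^2+2\sum_{u\in C}e_u$.

Together, Types 3 and 4 therefore have expected weight at most
$$33c^2e^{-p\theta c/8}+32\sum_{u\in C}e_u\le\frac{264\,c}{p\theta}+32\sum_{u\in C}e_u.$$
Sum over $C$ and use $\sum_ve_v=2\,\mathrm{cost}(B)$. $\square$

**Lemma A.3.** *Fix $B$ and $S_1$, and let $\Delta_C=|Y_C\triangle C|$. Over the choice of $S_2$,*
$$\mathbb E\Delta_C\le4\mu_C+4/p,\qquad\mathbb E\Delta_C^2\le32\mu_C^2+32/p^2.$$

*Proof.* Let $Y^*$ be a prefix attaining $\mu_C$. Move its endpoint one vertex at a time in a fixed direction. Score each vertex crossed as $+1$ if it lies in $S_2\cap(Y^*\triangle C)$, as $-1$ if it lies elsewhere in $S_2$, and as $0$ otherwise. Let $D_h$ be the total after $h$ steps. This is the decrease in sample error, so the prefix reached can be selected only if $D_h\ge0$.

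The scores are independent, and at most $\mu_C$ of the vertices crossed lie in $Y^*\triangle C$. Each of those contributes a factor $1+p$ to $\mathbb E\,2^{D_h}$, and every other vertex contributes $1-p/2$. Thus $\mathbb E\,2^{D_h}\le e^{p(3\mu_C-h)/2}$.

The ratio $2^{D_h}/\mathbb E\,2^{D_h}$ is a nonnegative martingale with mean 1. If $D_h\ge0$ for some $h\ge3\mu_C+y$, the martingale reaches $e^{py/2}$. By Doob's maximal inequality, this has probability at most $e^{-py/2}$.

There are two directions, and a prefix at distance $h$ from $Y^*$ has error at most $\mu_C+h$. Hence $\Pr[\Delta_C\ge4\mu_C+y]\le2e^{-py/2}$ for all $y>0$. Integrating this tail gives both bounds. $\square$

**Proof of Theorem 2.1.** The running time is clearly polynomial. The samples are independent of the random order, so by Lemma A.1 the expected number of strong queries is at most $2pn\cdot4=Q$.

Fix the order. Let $B$ be the partition by labels and let $A$ be the output. Put $Y_C=\emptyset$ for clusters missed by $S_1$. We count the pairs of $A\triangle B$ in three groups.

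- A pair in $A\setminus B$ lies in some $Y_C$ and has an endpoint outside $C$. There are at most $\sum_C|Y_C\setminus C||Y_C|$ such pairs.
- At most $\sum_C|C\setminus Y_C||C|$ pairs lie in a cluster $C$ and have an endpoint outside $Y_C$.
- Any other pair in $B\setminus A$ lies in some $C\cap Y_C$, and has an endpoint $v$ assigned to $Y_{C'}$ with $C'\ne C$. Then $v\in Y_{C'}\setminus C'$, and $v$ lies in at most $|Y_C|\le|Y_{C'}|$ such pairs. This group also has size at most $\sum_C|Y_C\setminus C||Y_C|$.

Consequently $|A\triangle B|\le2\sum_C\Delta_C(|C|+\Delta_C)$.

We always have $\mu_C\le|C|$, and $\Delta_C=\mu_C$ if $S_1$ misses $C$. The probability that $S_1$ meets $C$ is at most $p|C|$. So Lemma A.3 gives
$$\mathbb E\big[\Delta_C(|C|+\Delta_C)\big]=O\big(|C|\,\mathbb E\mu_C+|C|/p+p|C|/p^2\big).$$
By Lemma A.2, $\mathbb E|A\triangle B|=O((\mathrm{cost}(B)+n/p)/\delta)$. Finally, $\mathrm{cost}(A)\le\mathrm{cost}(B)+|A\triangle B|$. Average over the order using Lemma A.1, and substitute $n/p=8n^2/Q$. $\square$

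**Proof of Corollary 2.2.** Let $Q$ be a sufficiently large constant times $1/(\varepsilon\delta)$. If $Q\le n$, apply Theorem 2.1. Otherwise label every vertex and apply Lemma A.1. $\square$

**Proof of Theorem 2.3.** Let $k_0=\max\{2,\lfloor1/(2\delta)\rfloor\}$ if $\gamma<1$, and $k_0=\infty$ otherwise. Set
$$k=\min\{k_0,4Q\},\qquad g=\lceil4Q/k\rceil,\qquad s=\lfloor n/(16Q)\rfloor.$$
Then $k\ge2$, $4Q\le gk\le8Q$, and $s\ge\max\{s_0,n/(32Q)\}$.

Form $g$ disjoint gadgets. Each consists of $k$ *couples* of cells, and each cell has $s$ vertices. This uses $2gks\le n$ vertices. The rest are isolated and have empty lists. For each couple, an independent fair bit sends one cell left and the other right. In each gadget, the left cells form one clique of $G$ and the right cells form another. There are no other edges, so $\mathrm{OPT}=0$.

The list of $v$ contains all other vertices of its gadget except the other cell of its couple. The lists do not depend on the bits. Each has $ks-1$ true entries and $(k-1)s$ false ones, so it is valid if $\gamma\ge1$. For $\gamma<1$, validity is equivalent to $s(1-k\delta)\ge\gamma$. If $k=2$, this follows from $s(2\gamma-1)\ge2$. Otherwise it follows from $k\delta\le1/2$ and $s\ge2$.

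Whenever a query involves a vertex, reveal the bit of its couple. The revealed bits determine all answers, and in expectation at least $gk-2Q\ge2Q$ bits stay hidden. Given the algorithm's coins and everything revealed, the hidden bits are independent and fair.

A couple with a hidden bit has $4(k-1)s^2$ vertex pairs to the rest of its gadget. Each is an edge with conditional probability $1/2$, so the output errs on it with probability $1/2$. Each pair is counted at most twice. The expected cost is therefore at least
$$2Q(k-1)s^2\ge\frac{kn^2}{1024\,Q}.$$
For $\gamma<1$ we have $k\ge\min\{1/(4\delta),4Q\}$, and for $\gamma\ge1$ we have $k=4Q$. Some choice of the bits has at least the average cost. $\square$

## B Omitted Proofs of Section 3

In this section we also write $G$ and $H$ for the adjacency matrices with ones on the diagonal. Let $\langle K,K'\rangle=\sum_{u,v}K_{uv}K'_{uv}$. Absolute values of matrices are entrywise. A *block* of a partition is a product $W\times W'$ of two parts, possibly equal.

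**Theorem B.1** (Frieze & Kannan, 1999). *For every $\eta\in(0,1)$ and symmetric $H\in[0,1]^{V\times V}$, there is a partition of $V$ into $M\le2^{O(1/\eta^2)}$ parts with the following property. If $\bar H$ is obtained by averaging $H$ on each block, then $|x^\top(H-\bar H)y|\le\eta n^2$ for all $x,y\in[-1,1]^V$.*

Fix such a partition of the weak graph. If $P$ is the matrix of any equivalence relation on $V$, then
$$\Big|\sum_{u,v}(H-\bar H)_{uv}\,x_uy_vP_{uv}\Big|\le\eta n^2\qquad\text{for all }x,y\in[-1,1]^V. \tag{2}$$
Indeed, give each class an independent uniform sign, and let $\xi_u$ be the sign of the class of $u$. Then $P_{uv}=\mathbb E[\xi_u\xi_v]$, and Theorem B.1 applies to each outcome.

Call a clustering a *candidate* if it breaks some parts into singletons and groups the other parts, kept whole, into clusters. There are at most $(M+1)^M$ candidates.

**Lemma B.2.** *For $1/2\le\gamma<1$, some candidate has cost at most $\frac{3+\gamma}{1-\gamma}\mathrm{OPT}+O(\eta n^2/\delta)$.*

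*Proof.* Let $B$ be an optimal clustering, also viewed as the matrix of an equivalence relation. For a part $W$ and a cluster $C$, let $\pi_W(C)=|W\cap C|/|W|$ and $q_W=\max_C\pi_W(C)$. Call $W$ *decided* if $q_W>1/2$.

Our candidate groups the decided parts by their majority cluster and breaks the other parts into singletons. Let $A_{uv}=1$ if $u$ and $v$ lie in decided parts with the same majority cluster, and let $A_{uv}=0$ otherwise. The matrix $A$ is constant on blocks, and the candidate costs at most $\frac12\sum_{u,v}|A_{uv}-G_{uv}|$.

*Weights.* If $u$ lies in a decided part $W$ and in its majority cluster, let $\lambda_u=(1-q_W)/(q_W\delta)$. For every other vertex, let $\lambda_u=1/\delta$. Thus $0\le\lambda_u\le1/\delta$. Let $w_W(C)=|W|^{-1}\sum_{u\in W\cap C}\lambda_u$. For any vertex $v$,
$$\frac1{|W|}\sum_{u\in W}\lambda_u\big((1+\gamma)B_{uv}-1\big)=(1+\gamma)\,w_W(B(v))-\sum_Cw_W(C). \tag{3}$$
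If $W$ is decided, each $w_W(C)$ is at most $(1-q_W)/\delta$ and their sum is $2(1-q_W)/\delta$. So (3) is at most $-(1-q_W)$. If $W$ is undecided, put $\pi=\pi_W(B(v))\le1/2$. Then (3) equals $((1+\gamma)\pi-1)/\delta\le-\pi$.

*Pairs in $H$.* Define
$$K_{uv}=|A_{uv}-B_{uv}|+(\lambda_u+\lambda_v)\big((1+\gamma)B_{uv}-1\big).$$
We claim that $K$ has nonpositive average on every block $W\times W'$.

If both parts are decided, then $A_{uv}=B_{uv}$ whenever $u$ and $v$ both lie in their majority clusters. So $|A-B|$ has average at most $(1-q_W)+(1-q_{W'})$, which the $\lambda_u$ and $\lambda_v$ terms offset by (3).

If one part, say $W$, is undecided, then $|A-B|=B$ on the block. Its average is the average of $\pi_W(B(v))$ over $v\in W'$. The $\lambda_u$ term offsets this, and the $\lambda_v$ term has nonpositive average. This proves the claim, and hence $\langle\bar H,K\rangle\le0$.

Since $|A_{uv}-B_{uv}|=A_{uv}+B_{uv}-2A_{uv}B_{uv}$, the matrix $K$ is a combination of a constant number of matrices of the form $x_uy_vP_{uv}$, with coefficients $O(1/\delta)$. For the terms involving $A$, take $x=y$ to be the indicator of the decided parts. By (2),
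$$\langle H,K\rangle\le O(\eta n^2/\delta). \tag{4}$$
On the other hand, (1) gives $\sum_vH_{uv}((1+\gamma)G_{uv}-1)=(1+\gamma)|N_u|-\ell_u\ge0$ for each $u$. By symmetry,
$$\sum_{u,v}H_{uv}(\lambda_u+\lambda_v)\big((1+\gamma)G_{uv}-1\big)\ge0.$$
Subtracting this from (4) and using $0\le\lambda_u+\lambda_v\le2/\delta$, we get
$$\langle H,|A-B|\rangle\le\frac{2(1+\gamma)}{\delta}\langle H,|B-G|\rangle+O(\eta n^2/\delta).$$
The triangle inequality now gives
$$\langle H,|A-G|\rangle\le\frac{3+\gamma}{1-\gamma}\langle H,|B-G|\rangle+O(\eta n^2/\delta). \tag{5}$$

*Pairs outside $H$.* Here $G_{uv}=0$. On a block where $A=1$, the average of $B$ is at least $q_Wq_{W'}>1/4$. So $\langle\mathbf 1-\bar H,A-4B\rangle\le0$, where $\mathbf 1$ is the all-ones matrix. By (2),
$$\langle\mathbf 1-H,|A-G|\rangle\le4\,\langle\mathbf 1-H,|B-G|\rangle+O(\eta n^2). \tag{6}$$
Add (5) and (6), and use $4\le(3+\gamma)/(1-\gamma)$ and $\langle\mathbf 1,|B-G|\rangle=2\,\mathrm{OPT}$. $\square$

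**Proof of Theorem 3.1.** (a) Take $\eta$ to be a small constant times $\varepsilon\delta$, so that the error in Lemma B.2 is at most $\varepsilon n^2/2$. The candidates depend only on $H$. Query $Q$ independent uniform pairs, and return the candidate with the fewest disagreements among them.

By the maximal form of Hoeffding's inequality, the largest error in the resulting cost estimates has expectation at most
$$\binom n2\sqrt{\frac{\ln\big(2(M+1)^M\big)}{2Q}}.$$
The selected candidate costs at most twice that error more than the best one. So $Q=O(M\log(M+1)/\varepsilon^2)=2^{O(1/(\varepsilon\delta)^2)}$ suffices.

(b) For $h\ge2$, let $s=\lfloor\gamma(2h-1)/(1-\gamma)\rfloor\ge2h-1$. Choose the largest $h$ with $2s+2h\le n$. Take disjoint cliques $K_1,K_2$ of size $s$ and a further clique $U$ of size $2h$. Any remaining vertices are isolated and have empty lists. Split $U$ into $h$ couples. In each couple, an independent fair bit chooses one vertex to be joined to all of $K_1$, and the other is joined to all of $K_2$.

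A vertex of $U$ lists all other vertices of $K_1\cup K_2\cup U$. A vertex of $K_i$ lists all other vertices of $K_i\cup U$. These lists do not depend on the bits. They are valid because $s\le\gamma(2h-1+s)$ and $h\le\gamma(s-1+h)$.

Grouping each $K_i$ with its neighbors in $U$ shows that $\mathrm{OPT}\le h^2$. The answer to a query depends on at most one bit, which we reveal. Each hidden bit governs $4s$ pairs between $U$ and $K_1\cup K_2$, and the output errs on each with conditional probability $1/2$. So an algorithm with budget $Q$ has expected cost at least $2s(h-Q)$ on some input.

As $n\to\infty$, the ratio $h/n$ tends to a positive constant and $2s/h\to4\gamma/(1-\gamma)>R$. Hence $2s(h-cn)>Rh^2+cn^2$ for a sufficiently small $c>0$ and all large $n$. $\square$

## C Omitted Proofs of Section 4

**Lemma C.1.** *Let $\gamma<1/2$ and $\kappa=\frac13-\beta=\frac{1-2\gamma}{3(1+\gamma)}$. Then $\mathbb E\,\mathrm{cost}(A_0)\le(5+8/\kappa)\,\mathrm{OPT}$.*

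*Proof.* Let $B$ be optimal and let $e_v=|N_v\triangle B(v)|$. Consider an edge $uv$ of $H$ on which $\hat G$ and $B$ disagree.

If $uv\in\hat G\setminus B$, then $|N_u\cap N_v|\le e_u+e_v$. By (1),
$$\tfrac13(\ell_u+\ell_v)<|L_u\cap L_v|\le e_u+e_v+\beta(\ell_u+\ell_v).$$
If $uv\in B\setminus\hat G$, then $|N_u\triangle N_v|\le e_u+e_v$. By (1),
$$\tfrac23(\ell_u+\ell_v)\ge2|N_u\cap N_v|\ge(1-\beta)(\ell_u+\ell_v)-e_u-e_v.$$
In both cases $e_u+e_v\ge\kappa(\ell_u+\ell_v)$, so some endpoint $w$ has $\ell_w\le e_w/\kappa$. At most $\sum_we_w/\kappa=2\,\mathrm{OPT}/\kappa$ edges of $H$ have such an endpoint.

The other pairs of $\hat G\triangle B$ lie in $B\setminus H\subseteq B\setminus G$. Thus $|\hat G\triangle B|\le(1+2/\kappa)\mathrm{OPT}$. Since $\mathbb E|A_0\triangle\hat G|\le3|B\triangle\hat G|$, the triangle inequality gives $\mathbb E\,\mathrm{cost}(A_0)\le\mathrm{OPT}+4|\hat G\triangle B|$. $\square$

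**Lemma C.2.** *Let $G'$ be consistent and put $\Phi(A)=|A\triangle G|-|A\triangle G'|$. For all clusterings $A$ and $B$,*
$$|\Phi(A)-\Phi(B)|\le16\gamma\,\big(\mathrm{cost}(A)+\mathrm{cost}(B)\big).$$

*Proof.* Only pairs in $(G\triangle G')\cap(A\triangle B)$ contribute to $\Phi(A)-\Phi(B)$, and each contributes $\pm2$. Let $I_v=A(v)\cap B(v)$ and $Z=\{v:|I_v|\le|A(v)\triangle B(v)|\}$.

Every pair $uv\in A\triangle B$ has an endpoint in $Z$. Indeed, suppose $|I_u|\le|I_v|$. Since $I_v\subseteq A(u)\triangle B(u)$, we have $u\in Z$.

Let $f_v=|N_v\triangle A(v)|+|N_v\triangle B(v)|$. For $v\in Z$ we have $|I_v|\le f_v$, and so $|N_v|\le|I_v|+f_v\le2f_v$. The degree of $v$ in $G\triangle G'$ is therefore at most $2\beta\ell_v\le2\gamma|N_v|\le4\gamma f_v$. Hence at most $4\gamma\sum_vf_v=8\gamma(\mathrm{cost}(A)+\mathrm{cost}(B))$ pairs contribute. $\square$

**Proof of Theorem 4.1.** (a) For $\gamma\ge1/32$, this is Lemma C.1. Suppose $\gamma<1/32$, so that $\mathbb E\,\mathrm{cost}(A_0)=O(\mathrm{OPT})$. Let $B$ be optimal and let $A$ be the output.

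Since $G$ is consistent, the choice of $G'$ gives $\Phi(A_0)\ge0$. By Lemma C.2,
$$|B\triangle G'|=\mathrm{OPT}-\Phi(B)\le\mathrm{OPT}+16\gamma\,(\mathrm{cost}(A_0)+\mathrm{OPT}).$$
So $\mathbb E|B\triangle G'|\le(1+O(\gamma))\mathrm{OPT}$. Next,
$$\mathrm{cost}(A)-\mathrm{OPT}=\big(|A\triangle G'|-|B\triangle G'|\big)+\big(\Phi(A)-\Phi(B)\big).$$
Given $G'$, the first bracket has expectation at most $(\alpha-1)|B\triangle G'|$. Lemma C.2 bounds the second. Therefore
$$(1-16\gamma)\,\mathbb E\,\mathrm{cost}(A)\le\big(1+16\gamma+(\alpha-1)(1+O(\gamma))\big)\mathrm{OPT}.$$
As $16\gamma<1/2$ and $\alpha\le3$, the ratio is $\alpha+O(\gamma)$.

(b) Arrange four cliques of size $s$, called cells, in a cycle. Each vertex lists the other $3s-1$ vertices of its own cell and the two adjacent cells. Let
$$r=\max\Big\{0,\Big\lceil\frac{3s-1}{1+\gamma}\Big\rceil-(2s-1)\Big\},\qquad y=r/s\le1.$$
As $s\to\infty$, $y$ tends to $\max\{0,(1-2\gamma)/(1+\gamma)\}$.

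Choose one of the two perfect matchings of the cycle at random, and join matched cells completely. Join each of the other two adjacent pairs of cells by a uniformly random $r$-regular bipartite graph. Every degree is $2s-1+r$, so the lists are valid. Merging matched cells shows that $\mathrm{OPT}\le2rs$.

Fix any clustering and one vertex from each cell. Each of the four pairs from adjacent cells is an edge with probability $(1+y)/2$, and the other two pairs are non-edges. If the clustering joins $j\le2$ of the adjacent pairs, its expected cost on the six pairs is at least $2+2y-jy\ge2$. Otherwise it joins all four vertices, at expected cost $4-2y\ge2$.

There are $s^4$ such quadruples, and each pair from distinct cells lies in $s^2$ of them. So every clustering has expected cost at least $2s^2$. An algorithm without strong queries has output independent of $G$, and hence has expected cost at least $2s^2$ on some input with $\mathrm{OPT}\le2ys^2$. Letting $s\to\infty$ shows that its ratio is at least $\frac{1+\gamma}{1-2\gamma}=1+\frac{3\gamma}{1-2\gamma}$ for $\gamma<1/2$, and is unbounded for $\gamma\ge1/2$.

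Finally, run a deterministic algorithm with $q=o(s^2)$ queries on these lists and the valid input $G=H$, and let $A$ be its output. Choose a graph from the distribution above on which $A$ costs at least $2s^2$, and add to it all queried edges of $H$. The lists remain valid. The algorithm receives the same answers on this graph, so it again outputs $A$. Its cost is at least $2s^2-q$, while the optimum is at most $2ys^2+q$. The same limits follow. $\square$
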